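\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf An Exact Condition for Pairwise Comparison Dynamics\\ to Converge on All Mixed-Autonomy Road Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a population game in which autonomous and human-driven vehicles experience the same delays but contribute differently to congestion. Both classes revise their routes by a common pairwise comparison protocol, such as Smith's, each at its own rate. Existing dissipativity tools prove convergence when the headway factor of autonomous vehicles is the same on all links. We determine which kinds of heterogeneity are compatible with convergence on every network with continuously differentiable, nondecreasing delays. Convergence to the set of Nash equilibria is guaranteed if and only if either the headway factor is uniform across links, or the share of autonomous vehicles is uniform across origin-destination pairs and the two classes revise at equal rates. In every other case, however small the heterogeneity, some acyclic network with affine delays has a periodic orbit. In the convergent cases, if the delays have positive slopes and the switching rates are comparable to a power of the payoff gain, then the total amount of switching is finite and each trajectory converges to a single equilibrium. The new convergent case includes games whose equilibrium set is not Lyapunov stable. We reach it by showing that populations with the same payoffs and protocol asymptotically move in proportion to their masses, so that the dissipativity conditions on the payoff mechanism are needed only on a subspace.
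\end{abstract}

\section{Introduction}

Consider large populations of agents who repeatedly compare the payoff of their strategy with those of the alternatives, and switch to better ones. Nash equilibria predict the long-run outcome only if this process converges to them. Dissipativity theory proves convergence by checking one inequality for the revision process, called the evolutionary dynamics model (EDM), and a complementary one for the payoff dynamics model (PDM). The second inequality is imposed in all directions of the state space. We show that many of these directions can be ignored when populations differ only in their effect on others. We then settle the question of convergence on arbitrary networks for the application that motivated the dissipativity approach.

\subsection{Motivation and mixed autonomy congestion games}

Autonomous vehicles can follow at short distances. In the model of \cite{LCP,MH}, an autonomous vehicle on link $\ell$ causes as much congestion as $\mu_\ell$ human-driven ones. We call $\mu_\ell$ the \emph{headway factor}. Arcak and Martins \cite{AM} showed that, if $\mu_\ell$ is the same on all links, then the game becomes contractive after the two classes are given different weights. They deduced global asymptotic stability of the Nash equilibria for a broad class of protocols.

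Headways depend on the speed of the road \cite{LCP}, so one expects $\mu_\ell$ to vary. Then one weight per population can no longer compensate for the asymmetry. Even with one origin-destination (OD) pair, different equilibria can have different total delays \cite{MH}. It is therefore natural to ask whether selfish route revision still reaches an equilibrium, and what the answer depends on.

\subsection{Main Contributions and Comparison to Previous Work}

There are three sources of heterogeneity: headway factors across links, shares of autonomous vehicles across OD pairs, and revision rates across the two classes. Our main result, Theorem~\ref{thm:exact}, concerns any pairwise comparison protocol whose switching rates are a class-dependent multiple of one function of the payoff gain. It states that all trajectories approach the Nash equilibria, on all networks and for all continuously differentiable nondecreasing delays, exactly when
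\begin{center}
\emph{the headway factor is uniform, or both the share and the revision rate are uniform.}
\end{center}
The first alternative is the setting of \cite{AM}. The second covers, for example, every network with one OD pair and arbitrary headway factors, when all vehicles follow the same protocol. When both alternatives fail we construct a periodic orbit. The network that carries it has several OD pairs and depends on the parameters.

Two more general results lie behind the positive part.
\begin{itemize}
\item Theorem~\ref{thm:subspace} shows that, for a $\delta$-dissipative pairwise comparison EDM, the conditions of \cite{AM} on the payoff mechanism are needed only in those directions in which populations with equal payoffs and protocols move proportionally. The conclusion is that bounded trajectories approach the rest points. Lyapunov stability can fail, as Section~\ref{sec:unstable} shows, so these games cannot be handled by the stability theorems of \cite{AM} with any supply rate.
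\item Theorem~\ref{thm:congestion} treats congestion games under pairwise comparison protocols that need not be impartial. With positive delay slopes, and switching rates comparable to a power of the payoff gain, it shows that the total amount of switching is finite. Each trajectory then converges to one point, although the equilibria typically form a continuum. This strengthens the convergence to a set proved in \cite{AM}. We are not aware of an earlier proof even for one class of vehicles, where convergence to the equilibrium set is classical \cite{Smith,SandholmPC}.
\end{itemize}

The passivity approach originates in \cite{HS,FS} and was developed in \cite{PMS,AM}. Later work allows strategy-dependent revision rates in weighted contractive games \cite{KM}, and wider classes of protocols in potential games \cite{MCH}. Our games are in general neither weighted contractive nor potential games. Cianfanelli and Como \cite{CC} study a different heterogeneity, in which the classes have their own delay functions, and prove convergence of logit dynamics on parallel networks and their series compositions. We borrow three tools from elsewhere: the coupling of Markov chains \cite{Lindvall}, Beckmann's potential \cite{Beckmann}, and the finite length of sequences of orthogonal projections, due to G\"unt\"urk and Thao \cite{GT}. We include a proof of the case of the last result that we need.

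\subsection{Outline of the Paper}

Section~\ref{sec:model} describes the model. Section~\ref{sec:cohorts} proves the dissipativity theorem and applies it to smoothed payoffs. Section~\ref{sec:congestion} treats congestion games. Section~\ref{sec:exact} states the exact condition and proves its necessity. Two auxiliary lemmas are proved in the appendices.

\section{Model Description}\label{sec:model}

Population $r\in\{1,\dots,\rho\}$ has mass $m^r>0$ and $n^r$ strategies. Its state lies in
$\mathbb{X}^r:=\{x^r\in\mathbb{R}^{n^r}_{\ge0}:\sum_i x^r_i=m^r\}$.
The social state $x$ lies in $\mathbb{X}:=\mathbb{X}^1\times\cdots\times\mathbb{X}^\rho$, whose tangent space is denoted $T\mathbb{X}$. A game is a continuously differentiable map $F$ that assigns a payoff vector $p^r=F^r(x)$ to each population. The set $NE(F)$ of Nash equilibria consists of the states $x$ for which each $x^r$ maximizes $v^TF^r(x)$ over $v\in\mathbb{X}^r$. A trajectory \emph{approaches} a set if its distance to the set tends to zero. We write $[s]_+:=\max\{s,0\}$.

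\begin{definition}{\bf (Pairwise comparison EDM)}
A pairwise comparison EDM is the system $\dot x=\nu(x,p)$ with
\begin{equation}\label{EDM}
\nu^r_i(x^r,p^r):=\sum_{j}\big(x^r_jT^r_{ji}(p^r)-x^r_iT^r_{ij}(p^r)\big),
\end{equation}
where the switching rate $T^r_{ij}$ is nonnegative, locally Lipschitz, and positive if and only if $p^r_j>p^r_i$. The protocol $T^r$ is \emph{impartial} if $T^r_{ij}=\phi^r_j(p^r_j-p^r_i)$. It is \emph{regular} if, for each bounded set of payoffs, there are $\gamma\ge1$ and $0<\underline k\le\overline k$ such that on this set
\begin{equation}\label{regular}
\underline k\,[p^r_j-p^r_i]_+^\gamma\le T^r_{ij}(p^r)\le\overline k\,[p^r_j-p^r_i]_+^\gamma .
\end{equation}
\end{definition}

Smith's protocol \cite{Smith}, $T^r_{ij}=[p^r_j-p^r_i]_+$, is impartial and regular. For every pairwise comparison EDM,
\begin{equation}\label{PC}
(p^r)^T\nu^r=\sum_{i,j}x^r_iT^r_{ij}\,(p^r_j-p^r_i)\ge0,
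\end{equation}
with equality if and only if $x^r$ is a best response to $p^r$. Hence the rest points of $\dot x=\nu(x,F(x))$ are exactly the Nash equilibria.

\begin{definition}{\bf (Mixed autonomy game)}\label{def:mixed}
Consider a directed graph with $L$ links and a finite set of OD pairs. Each pair has a positive demand, of which a \emph{share} in $(0,1)$ is autonomous. It gives rise to two populations, one autonomous ({\rm a}) and one human-driven ({\rm h}), whose strategies are the simple paths from the origin to the destination. Let $R^r\in\{0,1\}^{n^r\times L}$ be the route-link incidence matrix of population $r$. Let $z^{\rm a}$ and $z^{\rm h}$ be the sums of $(R^r)^Tx^r$ over the populations of the two classes. The loads, delays and payoffs are
\begin{equation}\label{mixed}
z_\ell:=\mu_\ell z^{\rm a}_\ell+z^{\rm h}_\ell,\qquad c_\ell(x):=\Phi_\ell(z_\ell),\qquad F^r(x):=-R^rc(x),
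\end{equation}
where $\mu_\ell\in(0,1]$ and $\Phi_\ell$ is nonnegative, nondecreasing and continuously differentiable.
\end{definition}

In our examples we specify certain links, and list the order in which each route traverses them. Each OD pair has its own origin and destination, and the consecutive parts of a route are joined by additional links, called \emph{connectors}, that belong to that route only.

\section{Cohorts and a Convergence Theorem}\label{sec:cohorts}

\begin{definition}{\bf (Cohort)}
A \emph{cohort} is a set of populations that have the same strategies, follow the same protocol, and receive the same payoff vector at all times. Fix a partition of the populations into cohorts. For $r$ and $s$ in the same cohort let
$$D^{rs}(x):=x^r/m^r-x^s/m^s,$$
and let $D(x)$, the \emph{segregation}, be the concatenation of these vectors. The \emph{proportional subspace} is $\mathbb{S}:=\{\zeta\in T\mathbb{X}:D(\zeta)=0\}$.
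\end{definition}

The members of a cohort may affect the payoffs in entirely different ways. If all cohorts are singletons, then $\mathbb{S}=T\mathbb{X}$. The following lemma does not say that segregation disappears, which is false at a segregated equilibrium. It says that segregation eventually stops changing, whatever the payoffs do.

\begin{lemma}\label{lem:coupling}
Let $x(\cdot)$ solve (\ref{EDM}) for a bounded continuous input $p(\cdot)$, and let $r,s$ belong to the same cohort. Then
\begin{equation}\label{slow}
\lim_{t\to\infty}\int_t^{t+1}\|\dot D^{rs}\|_1\,d\tau=0 .
\end{equation}
If the protocol of the cohort is regular, then
\begin{equation}\label{BV}
\int_0^\infty\|\dot D^{rs}\|_1\,dt\le 2^\gamma n^r(\overline k/\underline k)\,\|D^{rs}(x(0))\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
We drop the superscripts. Both normalized states solve the same linear equation, so $\dot D=G(t)D$, where $Ge_i=\sum_kT_{ik}(e_k-e_i)$ and $e_i$ are the unit vectors. We may assume $D(0)\ne0$. For $i\neq j$, a comparison of coefficients gives
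\begin{align}
G(e_i-e_j)={}&\sum_{k\ne i,j}[T_{ik}-T_{jk}]_+\big((e_k-e_j)-(e_i-e_j)\big)\nonumber\\
&+\sum_{k\ne i,j}[T_{jk}-T_{ik}]_+\big((e_i-e_k)-(e_i-e_j)\big)-\kappa_{ij}(e_i-e_j),\label{couple}
\end{align}
where
$$\kappa_{ij}:=T_{ij}+T_{ji}+\sum_{k\ne i,j}\min\{T_{ik},T_{jk}\}.$$
Consider the Markov chain on ordered pairs of distinct strategies that jumps from $(i,j)$ to $(k,j)$ at rate $[T_{ik}-T_{jk}]_+$, jumps to $(i,k)$ at rate $[T_{jk}-T_{ik}]_+$, and is killed at rate $\kappa_{ij}$. Let $\pi_{ij}(t)\ge0$ solve its forward equation with
$\pi_{ij}(0)=2[D_i(0)]_+[-D_j(0)]_+/\|D(0)\|_1$.
By (\ref{couple}), $\sum\pi_{ij}(e_i-e_j)$ solves the same initial value problem as $D$, so the two coincide. The total mass $\sum\pi_{ij}$ starts at $\|D(0)\|_1/2$ and has derivative $-\sum\pi_{ij}\kappa_{ij}$. Writing $o_i:=\sum_kT_{ik}$, we obtain
\begin{equation}\label{budget}
\int_0^\infty\sum\pi_{ij}\kappa_{ij}\,dt\le\tfrac12\|D(0)\|_1,\qquad
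\|\dot D\|_1\le2\sum\pi_{ij}(o_i+o_j).
\end{equation}

If $\kappa_{ij}(p)=0$, then $p_i=p_j$ and no strategy is better than both, so $o_i+o_j=0$. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ such that $o_i+o_j\le\epsilon+C_\epsilon\kappa_{ij}$ along the input. By (\ref{budget}), the upper limit of the integral in (\ref{slow}) is at most $\epsilon\|D(0)\|_1$, which proves (\ref{slow}).

For a regular protocol, suppose $p_i\le p_j$ and let $p_*:=\max_kp_k$. Then
$$\kappa_{ij}\ge\underline k\big((p_j-p_i)^\gamma+(p_*-p_j)^\gamma\big)\ge2^{1-\gamma}\underline k\,(p_*-p_i)^\gamma,$$
while $o_i+o_j\le2n^r\overline k\,(p_*-p_i)^\gamma$. The case $p_j\le p_i$ is symmetric, and (\ref{BV}) follows from (\ref{budget}).
\end{proof}

\subsection{Dissipativity on the proportional subspace}

We allow the payoffs to be generated by a PDM
\begin{equation}\label{PDM}
\dot q=f(q,x),\qquad p=h(q,x),
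\end{equation}
where $f$ is locally Lipschitz, $h$ is continuously differentiable, and $f(q,x)=0$ implies $h(q,x)=F(x)$. The memoryless mechanism $p=F(x)$ is the case in which $q$ is absent.

\begin{lemma}\label{lem:limit}
Every $\omega$-limit point of a bounded solution of (\ref{EDM}), (\ref{PDM}) lies on a bounded solution, defined for all $t\in\mathbb{R}$, along which $D$ is constant, that is, $\dot x\in\mathbb{S}$.
\end{lemma}

\begin{proof}
Suppose the solution tends to the given point along $t_k\to\infty$. By the Arzel\`a-Ascoli theorem, a subsequence of its shifts by $t_k$ converges uniformly on compact intervals to a bounded solution through that point. By (\ref{slow}), $D$ is constant along the limit.
\end{proof}

Following \cite{AM}, the EDM is \emph{$\delta$-dissipative with supply rate} $\Pi=\Pi^T$ if there are a continuously differentiable $S(x,p)\ge0$ and a function $\sigma(x,p)\ge0$, each vanishing exactly where $\nu=0$, such that for all $x,p,u$
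\begin{equation}\label{dissE}
\frac{\partial S}{\partial x}\nu+\frac{\partial S}{\partial p}u\le-\sigma+\begin{bmatrix}u\\ \nu\end{bmatrix}^T\Pi\begin{bmatrix}u\\ \nu\end{bmatrix}.
\end{equation}
We take $\sigma$ to be continuous. Impartial protocols have this property with the supply rate $u^T\nu$ \cite[Remark~4]{AM}. Theorems 1 and 2 of \cite{AM} impose the inequalities of the next theorem for all $\zeta\in T\mathbb{X}$.

\begin{theorem}\label{thm:subspace}\rm
Let a pairwise comparison EDM be $\delta$-dissipative with supply rate $\Pi$, and let (\ref{PDM}) give equal payoffs to the members of each cohort. Suppose there are a continuously differentiable $Q(q,x)\ge0$ and a continuous $\varsigma(q,x)\ge0$, each vanishing exactly where $f=0$, such that for all $q$, all $x\in\mathbb{X}$ and all $\zeta\in\mathbb{S}$,
\begin{equation}\label{dissP}
\frac{\partial Q}{\partial q}f+\frac{\partial Q}{\partial x}\zeta\le-\varsigma-\begin{bmatrix}u\\ \zeta\end{bmatrix}^T\Pi\begin{bmatrix}u\\ \zeta\end{bmatrix},
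\qquad u:=\frac{\partial h}{\partial q}f+\frac{\partial h}{\partial x}\zeta .
\end{equation}
Then every bounded solution approaches the set of rest points, whose $x$ components lie in $NE(F)$. In the memoryless case, every solution approaches $NE(F)$ if
$$\zeta^T\begin{bmatrix}\partial F/\partial x\\ I\end{bmatrix}^T\Pi\begin{bmatrix}\partial F/\partial x\\ I\end{bmatrix}\zeta\le0,\qquad \zeta\in\mathbb{S},\ x\in\mathbb{X}.$$
\end{theorem}

\begin{proof}
Take the solution that Lemma~\ref{lem:limit} provides through an $\omega$-limit point. Along it we may put $\zeta=\dot x$ and $u=\dot p$ in (\ref{dissE}) and (\ref{dissP}). Thus $V:=S(x,h(q,x))+Q(q,x)$ satisfies $\dot V\le-\sigma-\varsigma$. Since $V$ is bounded, $\sigma+\varsigma\to0$ along some sequence $t_k\to-\infty$. A subsequence of the corresponding states converges to a rest point, where $V=0$. As $V$ is nonnegative and nonincreasing, it vanishes identically, so the $\omega$-limit point is a rest point. In the memoryless case take $Q=\varsigma=0$.
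\end{proof}

\subsection{Example: Link-Dependent Headways and Smoothing Dynamics}

Let the vehicles of a mixed autonomy game respond to smoothed delays, with time constants $\tau_\ell>0$:
\begin{equation}\label{smooth}
\tau_\ell\dot q_\ell=\Phi_\ell(z_\ell)-q_\ell,\qquad p^r=-R^rq .
\end{equation}

\begin{corollary}\label{cor:smooth}
Suppose all OD pairs have the same share $\alpha$, the two classes of each pair follow the same impartial protocol, and each $\Phi_\ell$ is strictly increasing. Then, for arbitrary $\mu_\ell$ and $\tau_\ell$, every solution of (\ref{EDM}), (\ref{smooth}) approaches the set of rest points.
\end{corollary}

\begin{proof}
Take the OD pairs as cohorts, and let $y:=z^{\rm a}+z^{\rm h}$. A variation $\zeta\in\mathbb{S}$ changes $z^{\rm a}$ and $z^{\rm h}$ by $\alpha y(\zeta)$ and $(1-\alpha)y(\zeta)$. It therefore changes $z_\ell$ by $E_\ell\,y_\ell(\zeta)$, where $E_\ell:=\alpha\mu_\ell+1-\alpha$. Extend $\Phi_\ell$ from the range of feasible loads to an increasing homeomorphism of $\mathbb{R}$. We use the Legendre storage function of \cite{AM}, with weights attached to links instead of populations:
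$$Q:=\sum_\ell\frac1{\tau_\ell E_\ell}\int_{\Phi_\ell^{-1}(q_\ell)}^{z_\ell}\big(\Phi_\ell(s)-q_\ell\big)\,ds .$$
For $\zeta\in\mathbb{S}$ we have $\frac{\partial Q}{\partial x}\zeta=\dot q^Ty(\zeta)=-u^T\zeta$. Moreover,
$$\varsigma:=-\frac{\partial Q}{\partial q}f=\sum_\ell\frac{(z_\ell-\Phi_\ell^{-1}(q_\ell))(\Phi_\ell(z_\ell)-q_\ell)}{\tau_\ell^2E_\ell}.$$
Both $Q$ and $\varsigma$ are nonnegative and vanish exactly where $f=0$. Solutions of (\ref{smooth}) are bounded, so Theorem~\ref{thm:subspace} applies.
\end{proof}

\section{Convergence in Congestion Games}\label{sec:congestion}

For memoryless congestion games we can drop impartiality and strengthen the conclusion. Let $F^r(x)=-R^rc(x)$, where the populations of a cohort have the same matrix $R^r$.

\begin{assumption}\label{as:sep}{\bf (Separability at fixed segregation)}
There are weights $w^r>0$ and continuously differentiable functions $C_\ell$ such that
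$$c_\ell(x)=C_\ell\big(y_\ell(x),D(x)\big),\qquad y(x):=\sum_rw^r(R^r)^Tx^r .$$
The partial derivative $H_\ell$ of $C_\ell$ in its first argument is nonnegative at $(y_\ell(x),D(x))$ for all $x\in\mathbb{X}$.
\end{assumption}

\begin{remark}\label{rem:two}{\bf (Two ways to satisfy Assumption~\ref{as:sep})}\rm\
Consider a mixed autonomy game.

(a) If $\mu_\ell=\mu$ for all $\ell$, take singleton cohorts, and weights $\mu$ and $1$ for the two classes. Then $c_\ell=\Phi_\ell(y_\ell)$.

(b) Suppose all shares equal $\alpha$ and the two classes of each OD pair follow the same protocol. Take the pairs as cohorts, and unit weights. For a pair with demand $m$ we have
$x^{\rm a}=\alpha(x^{\rm a}+x^{\rm h})+\alpha(1-\alpha)mD^{\rm ah}$.
Hence $z^{\rm a}=\alpha y+BD$ and $z^{\rm h}=(1-\alpha)y-BD$ for a constant matrix $B$, and
$$c_\ell=\Phi_\ell\big((\alpha\mu_\ell+1-\alpha)y_\ell+(\mu_\ell-1)(BD)_\ell\big).$$
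The same substitution works if $c_\ell$ is any continuously differentiable function of $(z^{\rm a}_\ell,z^{\rm h}_\ell)$ whose derivative in the direction $(\alpha,1-\alpha)$ is nonnegative.
\end{remark}

The next lemma, proved in Appendix~\ref{app:norm}, provides a function that decreases at a fixed rate per unit of switching, however small the payoff gain. We write $\Psi'(c;b)$ for the one-sided derivative of $\Psi$ at $c$ in the direction $b$.

\begin{lemma}\label{lem:norm}
For every positive definite $H\in\mathbb{R}^{L\times L}$ and every finite set $\mathcal V\subset\mathbb{R}^L\setminus\{0\}$, there is a seminorm $\Psi$ such that
$\Psi'(c;Hv)\le-1$ whenever $v\in\mathcal V$ and $v^Tc<0$.
\end{lemma}

\begin{theorem}\label{thm:congestion}\rm
Under Assumption~\ref{as:sep}, the following hold for every pairwise comparison EDM and every initial state.

i) The solution approaches $NE(F)$.

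ii) Suppose that each $H_\ell$ is positive for all $x\in\mathbb{X}$, and that each cohort with more than one population has a regular protocol. Then
\begin{equation}\label{finite}
\int_0^\infty\sum_{r,i,j}x^r_iT^r_{ij}\,dt<\infty ,
\end{equation}
and $x(t)$ converges to a single Nash equilibrium.
\end{theorem}

\begin{proof}
i) Call a set of the form $\{x\in\mathbb{X}:D(x)=D(x_0)\}$ a \emph{slice}. It is compact and convex, and on it the function
$$P(x):=\sum_\ell\int_{y_\ell(x_0)}^{y_\ell(x)}C_\ell(s,D(x_0))\,ds$$
is convex. Every Nash equilibrium $\hat x$ in the slice minimizes $P$ there, because
$$P(x)-P(\hat x)\ge c(\hat x)^T\big(y(x)-y(\hat x)\big)=\sum_rw^rF^r(\hat x)^T(\hat x^r-x^r)\ge0 .$$
The solution that Lemma~\ref{lem:limit} provides through an $\omega$-limit point stays in one slice. Along it, $\dot P=-\sum_rw^r(p^r)^T\nu^r\le0$, with equality only at Nash equilibria by (\ref{PC}). Since $P$ is bounded, $\dot P\to0$ along some $t_k\to-\infty$, and a subsequence of the states converges to a Nash equilibrium in the slice. That equilibrium minimizes $P$, and $P$ is nonincreasing, so $P$ is constant. Thus the $\omega$-limit point is a Nash equilibrium.

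ii) By (\ref{BV}), $\dot D$ is integrable, so $D$ converges and all $\omega$-limit points lie in one slice. By part i) they minimize $P$, which is now strictly convex as a function of $y$. Hence $y(t)$ converges. It follows that $c(t)\to c^*$ and that $H(t):={\rm diag}(H_1,\dots,H_L)$ tends to a positive definite $H^*$.

A switch of population $r$ from $i$ to $j$ changes $y$ in the direction $v=(R^r)^T(e_j-e_i)$. Collecting the terms $w^rx^r_iT^r_{ij}$ with the same $v$, we write $\dot y=\sum_vf_v(t)v$, where the sum is finite, $f_v\ge0$, and
\begin{equation}\label{improve}
f_v(t)>0\quad\Rightarrow\quad v^Tc(t)<0 .
\end{equation}
We must show that every $f_v$ is integrable. If $v^Tc^*>0$, then $f_v$ vanishes for large $t$. So, for large $t$, every term of $(c^*)^T\dot y=\sum_vf_vv^Tc^*$ is nonpositive. Since $y$ is bounded, $f_v$ is integrable when $v^Tc^*<0$.

Let $\mathcal V$ consist of the remaining nonzero directions, those with $v^Tc^*=0$, and put $\tilde c:=c-c^*$. By the chain rule,
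$$\dot{\tilde c}=\sum_{v\in\mathcal V}f_vH(t)v+b(t),$$
where $b$ collects the other switches and the terms in $\dot D$, and is integrable. By (\ref{improve}), $v^T\tilde c<0$ whenever $v\in\mathcal V$ and $f_v>0$. Let $\Psi$ be given by Lemma~\ref{lem:norm} for $H^*$ and $\mathcal V$. The directional derivative $\Psi'(\tilde c;\cdot)$ is sublinear and bounded above by $\Psi$. Therefore, for almost all large $t$,
$$\frac{d}{dt}\Psi(\tilde c)\le\sum_{v\in\mathcal V}f_v\Big(-1+\Psi\big((H(t)-H^*)v\big)\Big)+\Psi(b)\le-\frac12\sum_{v\in\mathcal V}f_v+\Psi(b).$$
Integration gives (\ref{finite}). Hence $\dot x$ is integrable and $x(t)$ converges. Its limit lies in $NE(F)$ by part i).
\end{proof}

\subsection{Example: An Equilibrium Set That Attracts but Is Unstable}\label{sec:unstable}

Take three links with unit slopes and $\mu_1=\mu_2=1/4$, $\mu_3=3/4$. There are three OD pairs, each with unit mass of both classes, and all follow Smith's protocol. Every pair has a route through link 3. The other route uses link 1 for the first pair, link 2 for the second, and links 1 and 2 for the third. Let $\hat x$ be the state with all human drivers on link 3 and all autonomous vehicles on their other route. Give the connectors constant delays that make the two routes of each pair tie at $\hat x$, so that $\hat x\in NE(F)$.

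Now move a mass $u$ of human drivers of each of the first two pairs off link 3, and a mass $v$ of autonomous vehicles of the third pair onto it. The delays of links 1 and 2 change by $u-v/4$, and that of link 3 by $-2u+3v/4$. The payoff gains from continuing these moves are
$$\psi_1=v-3u,\qquad\psi_2=4u-5v/4 .$$
While both are nonnegative no one else moves, and
$$\dot u=(1-u)\psi_1,\qquad\dot v=(1-v)\psi_2 .$$
The wedge $\psi_1,\psi_2\ge0$ is forward invariant, since $\dot\psi_1\ge0$ on $\psi_1=0$ and $\dot\psi_2\ge0$ on $\psi_2=0$. In the wedge $u\le v/3$ and $4\psi_1+3\psi_2=v/4$, so it contains no rest point with $0<v<1$. Solutions that start in it with $v>0$, arbitrarily close to $\hat x$, therefore reach the segment $v=1/2$. This segment is compact and disjoint from $NE(F)$.

Thus $NE(F)$ is not Lyapunov stable, and the hypotheses of \cite[Theorem~1]{AM} fail for every $\Pi$. Nevertheless, every solution approaches $NE(F)$ by Theorem~\ref{thm:congestion} and Remark~\ref{rem:two}(b).

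\section{The Exact Condition for Mixed Autonomy}\label{sec:exact}

Fix a locally Lipschitz function $\phi$ that is positive on $(0,\infty)$ and zero elsewhere, and revision rates $\lambda^{\rm a},\lambda^{\rm h}>0$. Let every population of class $k\in\{{\rm a},{\rm h}\}$ follow the protocol
\begin{equation}\label{protocol}
T^r_{ij}=\lambda^k\phi(p^r_j-p^r_i).
\end{equation}
Given nonempty sets $\mathcal M\subset(0,1]$ and $\mathcal A\subset(0,1)$, let $\mathcal G$ be the class of mixed autonomy games whose headway factors lie in $\mathcal M$ and whose shares lie in $\mathcal A$.

\begin{theorem}\label{thm:exact}\rm
Under (\ref{protocol}), every solution of every game in $\mathcal G$ approaches the set of Nash equilibria if and only if
\begin{equation}\label{condition}
|\mathcal M|=1\qquad\mbox{or}\qquad\big(\,|\mathcal A|=1\ \mbox{ and }\ \lambda^{\rm a}=\lambda^{\rm h}\,\big).
\end{equation}
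Moreover:

i) If (\ref{condition}) holds, the protocol is regular, and all $\Phi_\ell'$ are positive, then (\ref{finite}) holds and every solution converges to a single Nash equilibrium.

ii) If (\ref{condition}) fails, then $\mathcal G$ contains a game on an acyclic network, with strictly increasing affine delays, that has a nonconstant periodic solution. If in addition $\lambda^{\rm a}=\lambda^{\rm h}$, this game has a nonempty open set of initial states whose solutions do not approach $NE(F)$.
\end{theorem}

Sufficiency and part i) follow from Theorem~\ref{thm:congestion} and Remark~\ref{rem:two}. The rest of this section proves part ii), which implies necessity.

We will make two OD pairs, the \emph{gates}, play a cyclic game. Other pairs with large demand, the \emph{balancers}, keep the delay variations on a group of links nearly equal. A gate that shifts traffic between two links of such a group then changes the common delay while remaining indifferent to it. This one-way influence is possible precisely because (\ref{condition}) fails.

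Choose distinct $\mu^+,\mu^-\in\mathcal M$. Choose $\alpha,\alpha'\in\mathcal A$ with $\alpha'=\alpha$ if $\lambda^{\rm a}\ne\lambda^{\rm h}$, and with $\alpha'\ne\alpha$ otherwise. In both cases
$$\chi^{\rm a}:=\alpha'(1-\alpha)\lambda^{\rm h}\ \ne\ \chi^{\rm h}:=\alpha(1-\alpha')\lambda^{\rm a}.$$
Define
$$\beta(\mu):=\mu\alpha\lambda^{\rm a}+(1-\alpha)\lambda^{\rm h},\qquad
\varkappa:=\frac{(\mu^+-\mu^-)(\chi^{\rm a}-\chi^{\rm h})}{\beta(\mu^+)\beta(\mu^-)},$$
and label $\mu^\pm$ so that $\varkappa>0$.

\subsection{Two gates that oscillate}

Every OD pair in the construction has two routes. For such a pair let $\xi^k\in[-1,1]$ be the fraction of class $k$ on the first route minus the fraction on the second. Let $\psi$ be the payoff of the first route minus that of the second. Then (\ref{EDM}) reads
\begin{equation}\label{binary}
\dot\xi^k=\lambda^k\phi(|\psi|)(\sgn\psi-\xi^k).
\end{equation}
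For a gate, define
$$Y:=\frac{\chi^{\rm a}\xi^{\rm a}-\chi^{\rm h}\xi^{\rm h}}{\chi^{\rm a}-\chi^{\rm h}} .$$
If both rates equal $\lambda$, put $W:=Y$. Then
\begin{equation}\label{gate1}
\dot Y=\lambda\phi(|\psi|)(\sgn\psi-Y).
\end{equation}
If the rates are $\lambda_f>\lambda_s$, let $\xi_f$ and $\xi_s$ be the states of the faster and slower classes, and put $W:=\xi_f$. Now $Y=(\lambda_f\xi_s-\lambda_s\xi_f)/(\lambda_f-\lambda_s)$, and (\ref{binary}) gives
\begin{equation}\label{gate2}
\dot W=\lambda_f\phi(|\psi|)(\sgn\psi-W),\qquad\dot Y=\lambda_s\phi(|\psi|)(W-Y).
\end{equation}
In this case $\xi_s$ is a convex combination of $W$ and $Y$, so every $(W,Y)\in[-1,1]^2$ is a feasible state.

For two gates with states $X_g:=(W_g,Y_g)$, $g=1,2$, write $Y:=(Y_1,Y_2)$ and $\psi:=(\psi_1,\psi_2)$, and let
$$\mathcal K:=\big\{(X_1,X_2):\ 0\le Y_1\le W_1\le1,\ \ X_2\in[-1,-\tfrac12]^2\big\},\qquad
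A:=\begin{bmatrix}1-3\epsilon&-1\\1&1-3\epsilon\end{bmatrix}.$$
The following lemma is proved in Appendix~\ref{app:gate}.

\begin{lemma}\label{lem:gate}
There are $\epsilon\in(0,1/100]$ and $\tau_0,\bar T>0$, depending only on $\phi$ and the rates, with the following property. Suppose $(X_1,X_2)\in\mathcal K$ at time $0$, and $\psi$ is continuous with $\|\psi-AY\|_\infty\le\epsilon$ on $[0,\bar T]$. Then $Y_2$ has a first zero at a time $T\in[\tau_0,\bar T]$. At that time $\dot Y_2>0$, $\psi_2\ge1/4$, and $(X_2,-X_1)\in\mathcal K$.
\end{lemma}

The gate equations and the bound on $\psi-AY$ are unchanged by the substitution $(X_1,X_2,\psi_1,\psi_2)\mapsto(X_2,-X_1,\psi_2,-\psi_1)$. Lemma~\ref{lem:gate} can therefore be applied repeatedly. We fix $\epsilon$, $\bar T$ and $A$ from now on.

\subsection{A network that realizes the payoffs}

The network depends on an integer $N$ and a number $M>0$. Put $J:=4N+1$ and $m:=(4N+2)/(\varkappa N)$. Choose integers $N_{ig}\in[0,N]$, $i,g\in\{1,2\}$, with $|2N_{ig}/N-1+A_{ig}|\le1/N$.
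\begin{itemize}
\item There are two groups of links, $i=1,2$. Each consists of a \emph{hub}, indexed by $0$ and with factor $\mu^-$, and $J$ \emph{leaves}.
\item Each leaf has its own balancer, an OD pair with demand $2M$ and share $\alpha$. Its first route uses that leaf, and its second route uses the hub of the group.
\item Gate $g$ has demand $2m$ and share $\alpha'$. Each of its routes traverses $N$ leaves of each group $i$. On the first route $N_{ig}$ of these have factor $\mu^+$, and on the second route $N-N_{ig}$ do. The others have factor $\mu^-$. The first route of gate $i$ traverses one further leaf of group $i$, with factor $\mu^-$. Every leaf lies on exactly one gate route.
\item A hub or leaf with factor $\mu$ has an affine delay with slope $1/\beta(\mu)$. Connectors have factor $\mu^-$ and slope $M^{-2}$. We choose nonnegative intercepts so that the two routes of every pair tie at the \emph{center}, the state in which all populations are evenly split. This is possible because connectors are private.
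\end{itemize}

The graph is acyclic and contains no unintended routes. Indeed, hubs are entered only from origins and lead only to destinations. A path that leaves a gate route ends at the destination of a balancer. The destination of a balancer is entered only from its leaf and its hub, and a path that continues past that leaf returns to neither.

We measure states and delays from the center. All payoff differences are then linear in the state, so the vector field is odd.

Consider one group, and denote the coordinates in (\ref{binary}) of its $j$th balancer by $\eta^{\rm a}_j,\eta^{\rm h}_j$. Put
$$u_j:=M\eta^{\rm h}_j/\lambda^{\rm h},\qquad\theta_j:=M(\eta^{\rm a}_j/\lambda^{\rm a}-\eta^{\rm h}_j/\lambda^{\rm h}).$$
On a link with factor $\mu$, this balancer changes the load by
$\pm M(\mu\alpha\eta^{\rm a}_j+(1-\alpha)\eta^{\rm h}_j)=\pm(\beta(\mu)u_j+\mu\alpha\lambda^{\rm a}\theta_j)$.
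The delay variations in the group are therefore
\begin{equation}\label{delays}
\tilde c_j=u_j+b_j\theta_j+s_j\quad(1\le j\le J),\qquad\tilde c_0=-\sum_{j=1}^J(u_j+b_0\theta_j).
\end{equation}
Here $b_j:=\mu\alpha\lambda^{\rm a}/\beta(\mu)\in(0,1)$, with $\mu$ the factor of link $j$. The term $s_j$ equals $mZ_g(\mu)$ or $-mZ_g(\mu)$ according as leaf $j$ lies on the first or second route of gate $g$, where
$$Z_g(\mu):=\big(\mu\alpha'\xi^{\rm a}_g+(1-\alpha')\xi^{\rm h}_g\big)/\beta(\mu).$$
Substitution of $\beta$ gives the identity on which the construction rests:
\begin{equation}\label{key}
Z_g(\mu^+)-Z_g(\mu^-)=\varkappa Y_g .
\end{equation}

Let $\bar c$ be the mean of $\tilde c_0,\dots,\tilde c_J$, and put $d_j:=\tilde c_j-\bar c$. By (\ref{delays}),
\begin{equation}\label{mean}
\bar c=\frac1{J+1}\sum_{j=1}^J\big(s_j+(b_j-b_0)\theta_j\big),\qquad u_j=d_j+\bar c-b_j\theta_j-s_j .
\end{equation}
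Let $d$ and $\theta$ collect these variables for both groups, and let $\xi\in[-1,1]^4$ be the state of the gates. By (\ref{mean}), $(\xi,d,\theta)$ are linear coordinates for the social state, subject only to $d$ summing to zero in each group. With $\|\cdot\|$ the Euclidean norm, define
$$\mathcal U:=\big\{(\xi,d,\theta):\ \xi\in[-1,1]^4,\ \|d\|\le\epsilon',\ \|\theta\|_\infty\le\epsilon/4\big\}.$$

\begin{lemma}\label{lem:network}
There are $N$ and $C$ such that, for every sufficiently small $\epsilon'>0$ and all sufficiently large $M$ (depending on $\epsilon'$), the set $\mathcal U$ consists of feasible states and on it:

a) $\|\psi-AY\|_\infty\le\epsilon$;

b) $\|\dot\theta\|_\infty\le C\epsilon'$, and each $|\theta_j|$ is nonincreasing if $\lambda^{\rm a}=\lambda^{\rm h}$;

c) $\frac{d}{dt}\|d\|^2<0$ wherever $\|d\|=\epsilon'$.
\end{lemma}

\begin{proof}
By (\ref{key}) and the choice of $m$, in group $i$ we have
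$$\frac1{J+1}\sum_js_j=\sum_{g=1}^2\Big(\frac{2N_{ig}}N-1\Big)Y_g+\frac{Z_i(\mu^-)}{\varkappa N}.$$
Fix $N$ so large that this is within $\epsilon/4$ of $-(AY)_i$ for all $\xi$. By (\ref{mean}), the mean $\bar c$ of group $i$ is within $\epsilon/2$ of $-(AY)_i$ on $\mathcal U$.

Let $\epsilon'\le\epsilon/(4J)$. In what follows, the constants implicit in $O(\cdot)$ depend on neither $M$ nor $\epsilon'$. By (\ref{mean}), $u_j=O(1)$ on $\mathcal U$. Hence $|\eta^k_j|\le1/2$ for large $M$, and the states are feasible. The connectors contribute $O(1/M)$ to each payoff difference.

a) The two routes of gate $i$ traverse $J$ leaves in total. They use equally many leaves of each group, except for one further leaf of group $i$ on the first route. Thus $\psi_i$ differs from $-\bar c$ of group $i$ by at most $J\epsilon'+O(1/M)$, which is at most $\epsilon/2$ for large $M$.

b) The payoff difference of balancer $j$ is $a_j=d_0-d_j+O(1/M)$, so $|a_j|\le3\epsilon'$ for large $M$. By (\ref{binary}),
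$$\dot u_j=M\phi(|a_j|)(\sgn a_j-\eta^{\rm h}_j),\qquad
\dot\theta_j=-\phi(|a_j|)\big((\lambda^{\rm a}-\lambda^{\rm h})u_j+\lambda^{\rm a}\theta_j\big).$$
The claim follows since $\phi$ is locally Lipschitz and $\phi(0)=0$.

c) By a) and b), $\dot s_j$ and $\dot\theta_j$ are $O(1)$. Since $d$ sums to zero in each group, (\ref{delays}) gives
$$\tfrac12\tfrac{d}{dt}\|d\|^2=\sum(d_j-d_0)\dot u_j+O(1),$$
where the sum is over the leaves of both groups and $d_0$ refers to the corresponding hub. If $a_j$ and $d_0-d_j$ have the same sign, the $j$th term is at most $-\frac M2\phi(|a_j|)|d_j-d_0|$. Otherwise both are $O(1/M)$, and so is the term. Also $\|d\|^2\le\sum(d_j-d_0)^2$. So, if $\|d\|=\epsilon'$, some leaf has $|d_j-d_0|\ge\epsilon'/\sqrt{2J}$. For fixed $\epsilon'$, its term tends to $-\infty$ as $M\to\infty$, uniformly over such states.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}, part ii)}

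Take $\epsilon'$ as in Lemma~\ref{lem:network} with $2\bar TC\epsilon'<\epsilon/8$, and then take $M$ large. Let $\mathcal D$ be the set of states with
$$(X_1,X_2)\in\mathcal K,\qquad Y_1=0,\qquad\|d\|\le\epsilon',\qquad\|\theta\|_\infty\le\epsilon/8 .$$
If the rates are equal, we also require $\xi^{\rm a}_g=\xi^{\rm h}_g$ for both gates, a property that (\ref{binary}) preserves. The set $\mathcal D$ is nonempty, compact and convex.

By parts b) and c) of Lemma~\ref{lem:network}, a solution starting in $\mathcal D$ stays in $\mathcal U$ on $[0,2\bar T]$. By part a) we can apply Lemma~\ref{lem:gate} twice. This gives a time $T'\le2\bar T$ at which $Y_1=0$ and $(-X_1,-X_2)\in\mathcal K$. The two successive zero crossings that define $T'$ are transversal. Hence the state $(\xi',d',\theta')$ at time $T'$ depends continuously on the initial state $(\xi,d,\theta)$. Since $\|\theta-\theta'\|_\infty\le\epsilon/8$, the map
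$$(\xi,d,\theta)\mapsto\big(-\xi',\,-d',\,(\theta-\theta')/2\big)$$
takes $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, and there $(\xi',d',\theta')=-(\xi,d,\theta)$. As the vector field is odd, the corresponding solution has period $2T'$. It is not constant, because $Y_2$ changes sign. It therefore contains no rest point and does not approach $NE(F)$.

If the rates are equal, then $\mathcal U$ is forward invariant. The states in $\mathcal U$ with $(X_1,X_2)\in\mathcal K$ form a set with nonempty interior in $\mathbb{X}$, and from each of them Lemma~\ref{lem:gate} applies indefinitely. At arbitrarily large times, one gate therefore has $Y_g=0$ and $|\psi_g|\ge1/4$. These conditions define a compact set disjoint from $NE(F)$, since at a Nash equilibrium $\psi_g\ne0$ implies $|Y_g|=1$. \hfill$\Box$

\begin{remark}{\bf (Scope of Theorem~\ref{thm:exact})}\rm\
Necessity is a statement about the class of all networks. A particular network may have convergent dynamics although (\ref{condition}) fails, and we do not decide the case of one OD pair with unequal revision rates. Part i) requires positive slopes, which excludes delays such as $1+z^4$ when the load can vanish. For these delays we prove only convergence to the set $NE(F)$.
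\end{remark}

\section{Conclusion}

For pairwise comparison protocols of the form (\ref{protocol}), we found the exact condition under which mixed autonomy traffic approaches Nash equilibrium on every network. Link-dependent headways are harmless when all OD pairs have the same share of autonomous vehicles and the two classes revise at the same rate. Any departure from either requirement allows sustained oscillation on some network. The positive result rests on a property of the revision process that holds for every bounded continuous payoff signal: segregation within a cohort eventually stops changing. Dissipativity conditions then need only be checked on the proportional subspace. Since this reduction does not use the structure of traffic, it also applies to other games in which agents face the same incentives but impose different externalities.

\begin{appendices}

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

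Use the inner product $\langle b,c\rangle:=b^TH^{-1}c$ and its norm, so that $\langle Hv,c\rangle=v^Tc$. Let $\mathcal B$ be the set of unit vectors $Hv/\|Hv\|$, $v\in\mathcal V$, and put $P_uc:=c-\langle u,c\rangle u$. Define
$$\Lambda(c):=\sup\sum_k\|c_{k+1}-c_k\|,$$
where the supremum is over all finite sequences with $c_0=c$, $c_{k+1}=P_{u_k}c_k$ and $u_k\in\mathcal B$.

We first show, by induction on $|\mathcal B|$, that $\Lambda(c)\le C_{\mathcal B}\|c\|$ for some constant $C_{\mathcal B}$. This is a special case of the absolute convergence theorem of \cite{GT}. It is trivial for the empty set. The component of $c$ orthogonal to $\mathcal B$ never changes, so we may assume $c\in{\rm span}\,\mathcal B$. Choose $K\ge1$ such that, for every nonempty $\mathcal B'\subset\mathcal B$ and every $b$, the projection of $b$ onto ${\rm span}\,\mathcal B'$ has norm at most $K\max_{u\in\mathcal B'}|\langle u,b\rangle|$.

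Cut a sequence into blocks, ending each block as soon as it has used every element of $\mathcal B$. The last block may be incomplete. Apart from its final step, a block uses a proper subset of $\mathcal B$. By induction, a block that starts at $b$ has length at most $C'\|b\|$, for a constant $C'$.

Consider a complete block that starts at $b$ and whose largest step has size $s$. Number the elements of $\mathcal B$ as $u^1,u^2,\dots$ in order of first use. Before $u^{k+1}$ is used, only the component in ${\rm span}\{u^1,\dots,u^k\}$ changes, and its norm does not increase. The iterate has therefore moved by at most $2K\max_{i\le k}|\langle u^i,b\rangle|$. Hence $|\langle u^1,b\rangle|\le s$ and
$$|\langle u^{k+1},b\rangle|\le s+2K\max_{i\le k}|\langle u^i,b\rangle| .$$
It follows that $\|b\|\le K's$, with $K':=K(1+2K)^{|\mathcal B|}$. By Pythagoras' theorem, the block reduces the squared norm by at least $s^2\ge\|b\|^2/K'^2$. The lengths of the blocks are thus bounded by a geometric sequence, which completes the induction.

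For a fixed choice of the $u_k$, the sum that defines $\Lambda$ is a seminorm of $c$. So $\Lambda$, being finite, is a seminorm. By its definition, $\Lambda(c)\ge|\langle u,c\rangle|+\Lambda(P_uc)$. If $\langle u,c\rangle<0$, then $P_uc=c+|\langle u,c\rangle|u$, and convexity gives
$$\Lambda'(c;u)\le\frac{\Lambda(P_uc)-\Lambda(c)}{|\langle u,c\rangle|}\le-1 .$$
A sufficiently large multiple of $\Lambda$ is the required $\Psi$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:gate}}\label{app:gate}

We use four properties of a single gate. In the time variable $\int\phi(|\psi|)\,dt$, which we call \emph{activity}, (\ref{gate1}) and (\ref{gate2}) are linear while $\psi$ keeps its sign.

(G1) The square $[-1,1]^2$ is forward invariant. While $\psi\le0$, so is $[-1,-\frac12]^2$.

(G2) While $\psi\ge0$, the condition $W\ge Y$ is preserved. Under this condition $Y$ is nondecreasing, and activity $\tau$ multiplies $1-Y$ by at most $\vartheta(\tau)$. Here $\vartheta(\tau)=e^{-\lambda\tau}$ for equal rates, and otherwise
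$$\vartheta(\tau)=\frac{\lambda_fe^{-\lambda_s\tau}-\lambda_se^{-\lambda_f\tau}}{\lambda_f-\lambda_s}.$$
In both cases $\vartheta$ decreases strictly from $1$ to $0$.

(G3) While $\psi\ge0$, $Y$ tends to $1$ as the activity grows, uniformly over initial states in the square.

(G4) If $Y$ reaches $0$ from below at a time when $\psi>0$, then $W\ge0$ and $\dot Y>0$ at that time.

The first three follow by solving the linear equations, and (G4) is clear for (\ref{gate1}). For (\ref{gate2}), $\dot Y\ge0$ gives $W\ge0$. If $W=0$, then $W-Y$ would vanish with a positive derivative. Just before that time $Y$ would be decreasing, and so positive, which is a contradiction. Thus $W>0$ and $\dot Y>0$.

Put $\varrho:=1-3\epsilon$, where $\epsilon\le1/100$ is chosen below. The hypothesis gives $|\psi_g|\le3$. Let $\phi_0:=\min_{[1/4,3]}\phi>0$. Since $|\dot Y_g|$ has a bound independent of $\epsilon$, there is $\tau_0>0$, also independent of $\epsilon$, such that $Y_2$ needs at least time $\tau_0$ to rise from $-1/2$ to $0$. Choose $\epsilon$ so that
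\begin{equation}\label{epschoice}
(1+5\epsilon)\,\vartheta(\phi_0\tau_0)\le1 .
\end{equation}

Let $T$ be the first zero of $Y_2$, or $\infty$ if there is none. We claim that $\psi_1\ge1/4$ up to time $\min\{T,\bar T\}$. Let $t$ be in this range, and suppose $\psi_1>0$ on $[0,t)$. By (G2), $Y_1$ is nonnegative and nondecreasing on $[0,t]$. There are two cases.
\begin{itemize}
\item If $Y_1(t)<\varrho/2-\epsilon$, then on $[0,t]$ we have $\psi_2\le Y_1+\varrho Y_2+\epsilon<0$ whenever $Y_2\le-1/2$. By (G1), gate 2 has stayed in $[-1,-\frac12]^2$. Hence $\psi_1(t)\ge\varrho Y_1-Y_2-\epsilon\ge1/2-\epsilon$.
\item If $Y_1(t)\ge\varrho/2-\epsilon$, then $Y_2(t)\le0$ gives $\psi_1(t)\ge\varrho(\varrho/2-\epsilon)-\epsilon\ge1/4$.
\end{itemize}
The claim follows by continuity.

Gate 1 thus accumulates activity at rate at least $\phi_0$. By (G2), unless $T$ comes first, $Y_1\ge1-\epsilon$ after a time that depends only on $\epsilon$, $\phi$ and the rates. From then on $\psi_2\ge(1-\epsilon)-\varrho-\epsilon=\epsilon$, so gate 2 accumulates activity at rate at least $\min_{[\epsilon,3]}\phi>0$. By (G3), $Y_2$ reaches $0$ within a further time that depends only on the same data. Taking $\bar T$ to be the sum of these two times gives $T\le\bar T$.

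Let $t_1$ be the first time at which $Y_1\ge\varrho/2-\epsilon$. By the first case above, $t_1<T$ and $Y_2(t_1)\le-1/2$. Hence $T-t_1\ge\tau_0$. By (G2) and (\ref{epschoice}),
$$1-Y_1(T)\le\vartheta(\phi_0\tau_0)\big(1-\tfrac\varrho2+\epsilon\big)=\tfrac12(1+5\epsilon)\,\vartheta(\phi_0\tau_0)\le\tfrac12 .$$
So $W_1(T)\ge Y_1(T)\ge1/2$, and $\psi_2(T)\ge1/2-\epsilon\ge1/4$. By (G4), $\dot Y_2(T)>0$ and $W_2(T)\ge0=Y_2(T)$. Therefore $(X_2,-X_1)\in\mathcal K$ at time $T$. \hfill$\Box$

\end{appendices}

\end{document}
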